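\documentclass[11pt,a4paper]{article}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\palgo}{\texttt{ProjFGD}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Xo}{X^{\star}}
\newcommand{\Uo}{U^{\star}}
\newcommand{\weta}{\widehat{\eta}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\dist}{Dist}
\DeclareMathOperator{\trace}{Tr}

\title{A short proof of local linear convergence \\ for projected factored gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

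\begin{document}
\maketitle

\begin{abstract}
We revisit the local convergence theorem of Park, Kyrillidis, Bhojanapalli, Caramanis and Sanghavi for projected factored gradient descent (\palgo).
Our proof is short and self-contained. It views each iteration as an unconstrained gradient step on the Lagrangian, followed by a rescaling towards the norm of the optimum.

The theorem needs a correction: two $2\times 2$ examples show that it is false as printed.
We prove it, with its original step size, radius and rate, whenever $\|\nabla f(\Xo)\|_2\le 200L\|\Xo\|_2$. The constant $200$ cannot be replaced by $256$.
With no bound on the gradient, we prove that the algorithm, run with its own constant step size, converges from the same radius and at the same rate, up to a prefactor below $1.011$.
\end{abstract}

\section{Introduction}
The subject of this note is the convex problem
\begin{equation}\label{eq:convex}
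\underset{X\in\R^{n\times n}}{\text{minimize}}\quad f(X)\qquad\text{subject to}\quad X\succeq 0,\ X\in\C',
\end{equation}
with a minimizer $\Xo$ of rank $r$, and its Burer--Monteiro form \cite{burer}
\begin{equation}\label{eq:factored}
\underset{U\in\R^{n\times r}}{\text{minimize}}\quad f(UU^\top)\qquad\text{subject to}\quad U\in\C .
\end{equation}
The model case is quantum state tomography, where $\C'$ bounds the trace of $X$ and $\C$ bounds the Frobenius norm of $U$.
The main result of Park et al.\ \cite[Theorem 3.1]{park} asserts that, near the optimum, each projected gradient step on \eqref{eq:factored} shrinks the distance to the optimal factors by a fixed ratio.
The difficulty is that $\nabla f(\Xo)$ may be neither zero nor positive semi-definite (PSD).

\paragraph{Our approach.}
We add to $\nabla f(\Xo)$ the smallest non-negative multiple of the identity that makes it PSD.
The shifted matrix annihilates the optimal factors, so it can only help the descent.
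The shift changes the outcome of a gradient step by a scalar factor, and so does the projection.
It therefore suffices to analyze one unconstrained step and then to move along a ray.

\paragraph{Contributions.}
\begin{itemize}
\item We show that \cite[Theorem 3.1]{park} cannot be proved exactly as printed. It fails, for two separate reasons, when $\nabla f(\Xo)$ is very large (Section \ref{sec:fail}).
\item We prove the printed statement under one extra hypothesis, whose constant is optimal up to a factor $1.28$ (Theorem \ref{thm:main}$(i)$). The assumption of \cite{park} on the scaling factor of the projection is not needed.
\item Without the extra hypothesis, we prove the same contraction for the squared distance divided by $\|U\|_F$. This gives the advertised rate for the algorithm itself (Theorem \ref{thm:main}$(ii)$ and Corollary \ref{cor:rate}).
\end{itemize}

\subsection{Related work}
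The proof in \cite{park} extends the unconstrained analysis of Bhojanapalli, Kyrillidis and Sanghavi \cite{bks}. A version for tomography, with the same numerical constants, appears in \cite{qst}. We know of no earlier correction or shorter proof.
Chen and Wainwright \cite{chen} allow more general constraints, under conditions to be checked for each problem. Wang, Zhang and Gu \cite{wang1,wang2} treat general losses, with convergence up to a statistical error.

Our unconstrained estimate follows the pattern of \cite{bks,tu}.
The splitting \eqref{eq:split} is the one used in \cite{bks,park}, and \eqref{eq:Z} is a local form of a lemma of Tu et al.\ \cite{tu}.
Inequality \eqref{eq:coco} comes from the textbook co-coercivity argument \cite[Theorem 2.1.5]{nesterov}; see \cite{wang2} for a low-rank variant. All three are proved below.

Using the optimality conditions of \eqref{eq:convex} to study \eqref{eq:factored} is standard \cite{journee,li}, and shifting by a multiple of the identity is familiar from the power method.
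The closest precedent for our rescaled step is the work of Vu and Raich \cite{vu} on least squares over a sphere. There, the same rescaling by the Lagrange multiplier appears in the asymptotic rate, after the projection is linearized.

\paragraph{Roadmap.}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:algo} gives the counterexamples, the results and a comparison with \cite{park}. Section \ref{sec:disc} concludes, and Appendix \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.}
We write $\ip{A}{B}=\trace(A^\top B)$, and $\|\cdot\|_F$, $\|\cdot\|_2$, $\sigma_i(\cdot)$ for the Frobenius norm, the spectral norm and the singular values.
Fix $\Uo\in\R^{n\times r}$ with $\Xo=\Uo U^{\star\top}$. Let $\dist(U,\Uo)$ be the minimum of $\|U-\Uo R\|_F$ over orthogonal $R\in\R^{r\times r}$. We abbreviate
\[
\sigma_i:=\sigma_i(\Xo)=\sigma_i(\Uo)^2,\qquad G:=\nabla f(\Xo),\qquad K:=L\sigma_1+\|G\|_2 .
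\]

\noindent\textbf{Assumptions.}
The following hold throughout. They are the assumptions used in the statement and proof of \cite[Theorem 3.1]{park}, except that we need smoothness only on low-rank matrices.

\begin{assumption}\label{ass:f}
The function $f:\R^{n\times n}\to\R$ is convex and differentiable, and $\nabla f(X)$ is symmetric when $X$ is. For some $0<\mu\le L$,
\begin{align*}
\|\nabla f(X)-\nabla f(Y)\|_F&\le L\|X-Y\|_F &&\text{for $X,Y$ of rank at most $r$,}\\
f(Y)&\ge f(X)+\ip{\nabla f(X)}{Y-X}+\tfrac{\mu}{2}\|Y-X\|_F^2 &&\text{for $X,Y$ of rank $r$.}
\end{align*}
\end{assumption}

\begin{assumption}\label{ass:C}
The set $\C'$ is convex, and $UU^\top\in\C'$ for all $U\in\C$. The set $\C$ is convex, compact and faithful, meaning that it contains every $\Uo R$. The Euclidean projection onto $\C$ is a scaling: $\Pi_\C(A)=\xi(A)A$ for some scalar $\xi(A)$.
\end{assumption}

\section{The \palgo algorithm}\label{sec:algo}
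Write $X_t=U_tU_t^\top$ and $d_t=\dist(U_t,\Uo)$. From $U_0\in\C$, the algorithm iterates
\begin{equation}\label{eq:iter}
U_{t+1}=\Pi_\C\big(U_t-\eta\nabla f(X_t)U_t\big).
\end{equation}
Two step sizes occur in \cite{park}:
\[
\eta_0=\frac{1}{128\,(L\|X_0\|_2+\|\nabla f(X_0)\|_2)},\qquad
\weta=\frac{1}{128\,(L\|X_t\|_2+\|P_t\nabla f(X_t)\|_2)},
\]
where $P_t$ is the orthogonal projector onto the column space of $U_t$. The first is the constant step of the algorithm, and the second is the step in the theorem. Put
\[
\rho':=c\cdot\frac{\mu}{L}\cdot\frac{\sigma_r}{\sigma_1}\quad\text{with } 0<c\le\frac1{200},
\qquad\qquad \alpha:=1-\frac{\mu\sigma_r}{550K}.
\]
The claim of \cite[Theorem 3.1]{park} is that if $U_t\in\C$, $d_t\le\rho'\sigma_r(\Uo)$, $\eta=\weta$, and the projection in \eqref{eq:iter} has $\xi\gtrsim0.78$, then
\begin{equation}\label{eq:claim}
d_{t+1}^2\le\alpha\, d_t^2\qquad\text{and}\qquad d_{t+1}\le\rho'\sigma_r(\Uo).
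\end{equation}

\subsection{When does the printed statement fail?}\label{sec:fail}
Take $n=2$, $r=1$, $\Uo=(1,0)^\top$, $\C=\{\|U\|_F\le\lambda\}$, $\C'=\{\trace X\le\lambda^2\}$ and
\[
f(X)=\tfrac12\|X-\Xo\|_F^2+\ip{G}{X},
\]
so that $\mu=L=\sigma_1=1$ and $\rho'=c$. In both examples, $\Xo$ minimizes each of the two terms of $f$ over the feasible set, and Assumptions \ref{ass:f} and \ref{ass:C} hold.

\begin{example}[The step $\weta$ can be too long]\label{ex:step}
Let $\lambda=2$, $G=\mathrm{diag}(0,256)$ and $U_t=(1,\varepsilon)^\top$. Then
\[
\nabla f(X_t)U_t=(\varepsilon^2,\ 257\varepsilon+\varepsilon^3)^\top .
\]
As $\varepsilon\to0$, we have $\|P_t\nabla f(X_t)\|_2=\|\nabla f(X_t)U_t\|_F/\|U_t\|_F\to0$, so $\weta\to\frac1{128}$. For small $\varepsilon$ we have $\xi=1$, and
\[
d_{t+1}/d_t\to\big|1-\tfrac{257}{128}\big|>1 .
\]
\end{example}

\begin{example}[The distance can grow with either step]\label{ex:ray}
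Let $\lambda=1$, $G=-MI$ and $U_0=\cos\phi\cdot(\cos\phi,\sin\phi)^\top$, where $\phi=\arcsin c$. Then $d_0=\sin\phi=\rho'$.
Let $M\to\infty$. For both $\eta=\weta$ and $\eta=\eta_0$, we have $\eta\nabla f(X_0)\to-\frac1{128}I$.
The point to be projected thus tends to $\frac{129}{128}U_0\notin\C$. Hence $\xi\to\frac{128}{129\cos\phi}>0.99$ and $U_1\to(\cos\phi,\sin\phi)^\top$, so
\[
d_1\to2\sin(\phi/2)>\sin\phi=d_0 .
\]
Both parts of \eqref{eq:claim} fail for large $M$.
\end{example}

A correct theorem must therefore exclude such gradients, or else modify both the step size and the contracted quantity. We give one statement of each kind.

\subsection{Theoretical guarantees of \palgo}
Call a step size $\eta$ \emph{admissible} if
\begin{equation}\label{eq:adm}
125L\sigma_1\le 1/\eta\le131K\qquad\text{and}\qquad\eta\|G\|_2\le\tfrac85 .
\end{equation}

\begin{theorem}[Local convergence rate]\label{thm:main}
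Under Assumptions \ref{ass:f} and \ref{ass:C}, iteration \eqref{eq:iter} satisfies the following.
\begin{itemize}
\item[$(i)$] Suppose $\|\nabla f(\Xo)\|_2\le200L\|\Xo\|_2$. If $d_t\le\rho'\sigma_r(\Uo)$, then \eqref{eq:claim} holds for $\eta=\weta$, and also for every admissible $\eta$.
\item[$(ii)$] Let $\nabla f(\Xo)$ be arbitrary. If $d_t\le\frac{\mu}{50L}\sigma_r(\Uo)$ and $\eta$ is admissible, then
\[
\frac{d_{t+1}^2}{\|U_{t+1}\|_F}\le\alpha\,\frac{d_t^2}{\|U_t\|_F}.
\]
\end{itemize}
\end{theorem}

By Example \ref{ex:step}, part $(i)$ is false with $256$ in place of $200$. Part $(ii)$ holds on a larger neighborhood than that of \cite{park}, and iterating it gives the rate of the algorithm.

\begin{corollary}\label{cor:rate}
Let $\nabla f(\Xo)$ be arbitrary and $d_0\le\rho'\sigma_r(\Uo)$. Then $\eta_0$ is admissible, and \palgo with step size $\eta_0$ satisfies $d_t^2\le(\frac{200}{199})^2\,\alpha^t\,d_0^2$ for all $t\ge0$.
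\end{corollary}

\noindent\textbf{Key lemma.}
Let $\nu\in[0,\|G\|_2]$ be the smallest non-negative number with $S:=G+\nu I\succeq0$. For $X=UU^\top$ we have the identity
\begin{equation}\label{eq:W}
U-\eta\nabla f(X)U=(1+\eta\nu)\,W,\qquad W:=U-h\big(\nabla f(X)+\nu I\big)U,\qquad h:=\frac{\eta}{1+\eta\nu}.
\end{equation}
Thus $W$ is an unconstrained factored gradient step on the Lagrangian $f(X)+\nu\trace X$.

\begin{lemma}[Descent for the Lagrangian]\label{lem:descent}
Let $\eta$ be admissible and $d:=\dist(U,\Uo)\le\frac{\mu}{50L}\sqrt{\sigma_r}$. Let $V=\Uo R$ attain this distance. Then
\[
\|W-V\|_F^2\le\Big(1-\frac{\mu\sigma_r}{88K}\Big)\cdot\min\Big\{1,\frac{\|W\|_F}{\|U\|_F}\Big\}\cdot d^2 .
\]
\end{lemma}

\subsection{Main differences with \cite{park}}
The argument in \cite{park} has two long parts. One expands $X_{t+1}$ and carries the scaling factor $\xi$ through every estimate, ending with functions of $\xi$ whose signs are read from plots. Here the projection is absent from the descent lemma and is handled by the law of cosines.
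The other bounds $\ip{\nabla f(X)}{(U-V)(U-V)^\top}$ from below, by comparing the gradient on three subspaces and splitting into cases. After the shift, the gradient is a PSD matrix plus the small matrix $\nabla f(X)-G$, and the single line \eqref{eq:E} replaces that argument. We also import no lemmas from \cite{bks,tu}.

The examples point to two faulty steps in the proof of \cite[Lemma 3.3]{park}.
First, it bounds $\trace(U_t^\top\nabla f(X_t)^3U_t)$ by $\|P_t\nabla f(X_t)\|_2\|\nabla f(X_t)U_t\|_F^2$, which fails in Example \ref{ex:step}.
Second, it discards a multiple of $\|U_t\|_F^2$ as non-negative. The coefficient equals $-\frac{1-\xi}{64}+O((1-\xi)^2)$, which is negative for $\xi$ slightly below $1$.

\section{Discussion}\label{sec:disc}
When the projection is a scaling, the constrained analysis reduces to the unconstrained one and a picture in the plane. The linear rate announced in \cite{park} is correct for the algorithm, although the distance need not decrease at every step.
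Our reduction relies on the multiplier being a single scalar. For constraints such as row-wise norm bounds it is a diagonal matrix, and it would be interesting to know which quantity contracts there.

\begin{small}
\begin{thebibliography}{12}
\bibitem{bks} S.~Bhojanapalli, A.~Kyrillidis, and S.~Sanghavi. Dropping convexity for faster semi-definite optimization. In \emph{Conference on Learning Theory}, pages 530--582, 2016.
\bibitem{burer} S.~Burer and R.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Mathematical Programming}, 95(2):329--357, 2003.
\bibitem{chen} Y.~Chen and M.~Wainwright. Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees. arXiv:1509.03025, 2015.
\bibitem{journee} M.~Journ\'ee, F.~Bach, P.-A.~Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM Journal on Optimization}, 20(5):2327--2351, 2010.
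\bibitem{qst} A.~Kyrillidis, A.~Kalev, D.~Park, S.~Bhojanapalli, C.~Caramanis, and S.~Sanghavi. Provable quantum state tomography via non-convex methods. arXiv:1711.02524, 2017.
\bibitem{li} Q.~Li, Z.~Zhu, and G.~Tang. The non-convex geometry of low-rank matrix optimization. arXiv:1611.03060, 2016.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.
\bibitem{park} D.~Park, A.~Kyrillidis, S.~Bhojanapalli, C.~Caramanis, and S.~Sanghavi. Provable Burer-Monteiro factorization for a class of norm-constrained matrix problems. arXiv:1606.01316, 2016.
\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{International Conference on Machine Learning}, 2016.
\bibitem{vu} T.~Vu and R.~Raich. On asymptotic linear convergence of projected gradient descent for constrained least squares. arXiv:2112.11760, 2021.
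\bibitem{wang1} L.~Wang, X.~Zhang, and Q.~Gu. A unified computational and statistical framework for nonconvex low-rank matrix estimation. arXiv:1610.05275, 2016.
\bibitem{wang2} L.~Wang, X.~Zhang, and Q.~Gu. A universal variance reduction-based catalyst for nonconvex low-rank matrix recovery. arXiv:1701.02301, 2017.
\end{thebibliography}
\end{small}

\appendix
\section{Proofs of local convergence}\label{sec:proofs}
We first record what Assumption \ref{ass:C} and the optimality of $\Xo$ imply.

The squared distance from $A$ to the convex set $\C$ has gradient $2(A-\Pi_\C(A))$, a multiple of $A$. It is therefore constant on spheres about the origin. So $\C$ is a convex, compact union of such spheres, that is, a ball $\{\|U\|_F\le\lambda\}$.\footnote{If $n=r=1$, spheres are disconnected and $\C$ may be any interval containing $\pm\Uo$. Replace it by the symmetric interval that agrees with it on the side of $U_t$. The assumptions still hold, and $U_{t+1}$ is unchanged because Lemma \ref{lem:descent} keeps $W$ on that side.}

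First-order optimality in \eqref{eq:convex} gives $\ip{G}{\Xo}\le\min_{U\in\C}\ip{G}{UU^\top}=-\nu\lambda^2$. Equivalently, $\ip{S\Uo}{\Uo}+\nu(\lambda^2-\|\Uo\|_F^2)\le0$. Both terms are non-negative, so
\begin{equation}\label{eq:kkt}
S\Uo=0,\qquad\text{and}\qquad \nu=0\ \text{ or }\ \|\Uo\|_F=\lambda .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Let $\eta$ be admissible, and apply Lemma \ref{lem:descent} to $U=U_t$. Put $q=\|V\|_F\le\lambda$ and $\delta=\|W-V\|_F$. Since $\delta\le d_t<q$, the matrix $W$ is non-zero and makes an acute angle $\phi$ with $V$.

By \eqref{eq:W}, $U_{t+1}$ is the point of norm $p=\min\{(1+\eta\nu)\|W\|_F,\ \lambda\}$ on the ray through $W$. In both cases of \eqref{eq:kkt},
\[
p\ \text{ lies between }\ \|W\|_F\ \text{ and }\ q .
\]
The point of norm $x$ on this ray has squared distance to $V$ equal to
\[
\psi(x)=x^2-2xq\cos\phi+q^2\ \ge\ q^2\sin^2\phi .
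\]
In particular, $\psi(\|W\|_F)=\delta^2$ and $\psi(p)\ge d_{t+1}^2$.

\medskip\noindent\emph{Part $(ii)$.}
The function $\psi(x)/x=x+q^2/x-2q\cos\phi$ decreases as $x$ moves towards $q$. Hence $d_{t+1}^2/p\le\delta^2/\|W\|_F$. By Lemma \ref{lem:descent}, this is at most $\alpha\,d_t^2/\|U_t\|_F$.

\medskip\noindent\emph{Part $(i)$.}
Since $1-\cos\phi\le\sin^2\phi\le\delta^2/q^2$, we have $\psi(q)=q^2\sin^2\phi+q^2(1-\cos\phi)^2\le\delta^2+\delta^4/q^2$. By convexity of $\psi$ and Lemma \ref{lem:descent},
\begin{equation}\label{eq:quartic}
d_{t+1}^2\le\max\{\delta^2,\psi(q)\}\le\Big(1-\frac{\mu\sigma_r}{88K}+\frac{d_t^2}{q^2}\Big)d_t^2 .
\end{equation}
The hypothesis gives $K\le201L\sigma_1$, so $d_t^2/q^2\le(\rho')^2\le\frac{\mu\sigma_r}{200^2L\sigma_1}\le\frac{\mu\sigma_r}{199K}$. As $\frac1{88}-\frac1{199}>\frac1{160}$, we obtain \eqref{eq:claim}, even with $160$ in place of $550$.

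It remains to check that $\weta$ is admissible. From $d_t\le\sqrt{\sigma_1}/200$ we get $\|X_t-\Xo\|_F\le2\sqrt{\sigma_1}\,d_t+d_t^2\le\sigma_1/99$. By smoothness,
\begin{equation}\label{eq:steps}
128L\|X_t\|_2\ge125L\sigma_1,\qquad 125K\le128\big(L\|X_t\|_2+\|\nabla f(X_t)\|_2\big)\le131K .
\end{equation}
So $125L\sigma_1\le1/\weta\le131K$, and the hypothesis gives $\weta\|G\|_2\le\frac{200}{125}=\frac85$. \qed

\begin{remark}
Much of the printed statement survives for arbitrary $G$. Let $d_t\le\rho'\sigma_r(\Uo)$. By \eqref{eq:steps}, $\weta$ is admissible whenever $\weta\|G\|_2\le\frac85$; in Example \ref{ex:step} this product tends to $2$.
For any admissible step, \eqref{eq:claim} holds if $U_t$ is on the boundary of $\C$, by part $(ii)$. It holds if $G\succeq0$, since then $U_{t+1}=\Pi_\C(W)$ and $\Pi_\C$ is non-expansive. It also holds as soon as $d_t^2\le\frac{\mu\sigma_r}{199K}\|\Uo\|_F^2$, by \eqref{eq:quartic}.
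\end{remark}

\subsection{Proof of Lemma \ref{lem:descent}}
Set
\[
\Delta=U-V,\qquad Z=X-\Xo,\qquad E=\nabla f(X)-G,\qquad a=\ip{E}{Z},\qquad b=\ip{S\Delta}{\Delta}\ge0 .
\]
Since $SV=0$ by \eqref{eq:kkt}, we have $W=U-h(S\Delta+EU)$.

\medskip\noindent\emph{Bounds in terms of $a$.}
Optimality of the rotation $R$ makes $V^\top\Delta$ symmetric. Therefore $\|V\Delta^\top+\Delta V^\top\|_F^2=2\|V\Delta^\top\|_F^2+2\|V^\top\Delta\|_F^2\ge2\sigma_rd^2$. As $Z=V\Delta^\top+\Delta V^\top+\Delta\Delta^\top$,
\begin{equation}\label{eq:Z}
\|Z\|_F^2\ge\big(\sqrt2-\tfrac1{50}\big)^2\sigma_rd^2\ge1.9\,\sigma_rd^2 .
\end{equation}
The matrix $X$ has rank $r$ because $d<\sigma_r(V)$. Restricted strong convexity, applied in both directions, thus gives $a\ge\mu\|Z\|_F^2$. By smoothness and \eqref{eq:Z},
\begin{equation}\label{eq:E}
\|E\|_2\,d^2\le L\|Z\|_F\cdot\tfrac{\mu}{50L}\sqrt{\sigma_r}\,d\le\tfrac{\mu}{50}\|Z\|_F^2\le\tfrac{a}{50}.
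\end{equation}
Next, let $g(Y)=f(Y)-f(\Xo)-\ip{G}{Y-\Xo}$, so that $\nabla g(X)=E$. Convexity gives $g\ge0$ and $g(X)\le a$.
Let $P$ be the orthogonal projector onto the column space of $U$. All matrices on the segment from $X=XP$ to $X-EP/L$ have rank at most $r$, so smoothness gives $0\le g(X-EP/L)\le a-\|EP\|_F^2/(2L)$.
With $h\le\eta\le1/(125L\sigma_1)$ and $\|U\|_2\le1.02\sqrt{\sigma_1}$, this yields
\begin{equation}\label{eq:coco}
h\|EU\|_F^2\le h\|U\|_2^2\,\|EP\|_F^2\le\tfrac{2\cdot1.02^2}{125}\,a\le\tfrac{a}{60}.
\end{equation}

\medskip\noindent\emph{Expanding the square.}
From $U\Delta^\top+\Delta U^\top=Z+\Delta\Delta^\top$ and \eqref{eq:E},
\begin{equation}\label{eq:split}
2\ip{EU}{\Delta}=a+\ip{E}{\Delta\Delta^\top}\ge\tfrac{49}{50}\,a .
\end{equation}
Also $h\|S\|_2\le\frac{\eta\|G\|_2+\eta\nu}{1+\eta\nu}\le\frac85$ and $S\succeq0$, so $h\|S\Delta\|_F^2\le\frac85b$. Using $\|A+B\|_F^2\le\frac65\|A\|_F^2+6\|B\|_F^2$, then \eqref{eq:coco} and \eqref{eq:split},
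\begin{align}
\|W-V\|_F^2&\le d^2-2hb-2h\ip{EU}{\Delta}+\tfrac65h^2\|S\Delta\|_F^2+6h^2\|EU\|_F^2\nonumber\\
&\le d^2-\tfrac{2}{25}hb-\tfrac{22}{25}ha .\label{eq:square}
\end{align}

\medskip\noindent\emph{Inserting the ratio of norms.}
Let $m=\min\{1,\|W\|_F/\|U\|_F\}$. We have
\[
\|W\|_F\|U\|_F\ge\ip{W}{U}\ge(1-h\|E\|_2)\|U\|_F^2-hb .
\]
Multiply by $d^2/\|U\|_F^2$, which is at most $1/49^2$, and use \eqref{eq:E}. This gives $d^2\le md^2+\frac{h}{50}(a+b)$. Substituting in \eqref{eq:square}, and using $a\ge1.9\mu\sigma_rd^2$,
\[
\|W-V\|_F^2\le md^2-\tfrac{43}{50}ha\le\big(1-\tfrac32h\mu\sigma_r\big)\,md^2 .
\]
Finally, $1/h=1/\eta+\nu\le132K$, so $\frac32h\ge\frac1{88K}$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}
The bounds \eqref{eq:steps} use no hypothesis on $G$. At $t=0$ they give $125K\le1/\eta_0\le131K$, so $\eta_0$ is admissible. We show by induction that
\begin{equation}\label{eq:induction}
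d_t^2\le\alpha^t\,d_0^2\,\|U_t\|_F/\|U_0\|_F .
\end{equation}
This is trivial for $t=0$. Suppose it holds at $t$. Since $\|U_t\|_F\le\|U_0\|_F+d_0+d_t$ and $\|U_0\|_F\ge199d_0$, we get $d_t^2-d_0^2\le d_0(d_0+d_t)/199$, and hence $d_t\le\frac{200}{199}d_0$. Theorem \ref{thm:main}$(ii)$ therefore applies, and gives \eqref{eq:induction} at $t+1$.
The same bounds give $\|U_t\|_F/\|U_0\|_F\le1+\frac1{199}\big(1+\frac{200}{199}\big)=\big(\frac{200}{199}\big)^2$, which with \eqref{eq:induction} proves the corollary. \qed

\end{document}
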